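\documentclass[reqno,a4paper]{amsart}
\usepackage{amssymb,mathtools,hyperref}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\scal}{\operatorname{scal}}
\newcommand{\Rm}{\operatorname{Rm}}
\newcommand{\tube}{\mathrm{T}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Bayesian estimation by completing the square]{Bayesian estimation of maps between riemannian manifolds by completing the square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A point $\theta$ of a compact submanifold of euclidean space is observed in Gaussian noise of size $\eps$, and its image under a smooth map into a riemannian manifold is to be estimated. We give a short, self-contained proof of Butler and Levit's second-order expansion of the Bayes estimator and its risk. The proof completes a square in one tangent space and assumes nothing about the form of the estimator.

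The second part deduces their formulas for linear priors on group orbits. The general risk formula holds as they state it. The formula for the estimator off the submanifold and the formula for the risk on an orbit need corrections, which we prove and show to be necessary.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

A noisy observation of a point on a submanifold becomes an estimate when it is projected back onto the submanifold. Butler and Levit determined how a prior adjusts this estimate, and what risk results, to second order in the noise. Their general expansion \cite[Theorem 1.1]{BL2} is derived in \cite{BL1} and specialised to group orbits in \cite[Theorem 2.3]{BL2}. This note proves both theorems from first principles, with the corrections described below.

The proof rests on a familiar identity. For a euclidean target, the risk of any estimator exceeds the Bayes risk by its mean square distance from the posterior mean. We show that, for the projection estimator, the curvature of the target disturbs this identity only at order $\eps^6$. It is then enough to know the risk of that one estimator and the leading term of the posterior mean.

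The setting is as follows. Let $\Theta\subset\R^N$ be a compact smooth submanifold, $\Lambda$ a connected riemannian manifold, both without boundary, and $\gamma:\Theta\to\Lambda$ a smooth map. Fix $0<r<r_1$ below the reach of $\Theta$. Thus, if $n$ is normal to $\Theta$ at $p$ and $|n|\le r_1$, then $p$ is the unique point of $\Theta$ nearest to $p+n$, and the projection $\pi(p+n)=p$ is smooth. Let $\tube$ be the closed tube of radius $r$ about $\Theta$. Put $\Gamma=\gamma\circ\pi$ on $\tube$, and let $\Gamma$ equal a fixed point of $\gamma(\Theta)$ elsewhere.

Let $\dd\theta$ be the riemannian volume of $\Theta$, scaled to have mass one. The state $\theta$ has law $\lambda\,\dd\theta$ with $\lambda>0$ smooth, and one observes $X=\theta+\eps\xi$, where $\xi$ is an independent standard Gaussian vector. Write $\E_x$ for the posterior expectation given $X=x$. The posterior risk of $y\in\Lambda$ and the Bayesian risk of a measurable map $g:\R^N\to\Lambda$ are
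\[
F_x(y)=\E_x\dist(y,\gamma(\theta))^2,\qquad R_\eps(g;\lambda)=\E\,F_X(g(X)).
\]
A Bayes estimator minimises $F_x$ for almost every $x$, so we write $\tilde g_\eps(x)$ for any minimiser of $F_x$.

\subsection{Results: general maps}

As usual, $\nabla\dd\gamma$ is the hessian of $\gamma$ and the tension field $\tau(\gamma)$ is its trace. For an orthonormal basis $e_i$ of $T_p\Theta$, let
\[
\kappa=\sum_{i,j}\ip{\Rm(\dd\gamma\,e_i,\dd\gamma\,e_j)\,\dd\gamma\,e_j}{\dd\gamma\,e_i},
\]
where $\Rm$ is the curvature tensor of $\Lambda$, with the sign that makes $\kappa\ge0$ when $\Lambda$ is a sphere. Since $\R^N$ is flat, $\kappa$ is the function denoted by $\ip{\dd\Gamma}{\mathrm{Ric}_{\dd\Gamma}}$ in \cite{BL1,BL2}.

For $x\in\tube$ put $p=\pi(x)$ and $h(\theta)=\frac12|x-\theta|^2-\frac12|x-p|^2$. Let $h_{ij},h_{ijk}$ be the derivatives of $h$ at $p$ in the normal coordinates given by the $e_i$. Summing over repeated indices, define
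\begin{equation}\label{eq:V}
\begin{gathered}
Q=(h_{ij})^{-1},\qquad b=-\tfrac12h_{ijk}Q_{jk}\,e_i,\\
V(x)=\tfrac12Q_{ij}\,\nabla\dd\gamma(e_i,e_j)+\dd\gamma\bigl(Q(\nabla\log\lambda+b)\bigr)\in T_{\Gamma(x)}\Lambda .
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:main}
For all sufficiently small $\eps$ the following hold.
\begin{enumerate}
\item For every $x\in\tube$ the function $F_x$ attains its minimum, and every minimiser satisfies, uniformly in $x$,
\begin{align*}
\tilde g_\eps(x)&=\exp_{\Gamma(x)}\bigl(\eps^2V(x)+O(\eps^4)\bigr),\\
V(x)&=\bigl[\tfrac12\tau(\gamma)+\dd\gamma(\nabla\log\lambda)\bigr]_{\pi(x)}+O(|x-\pi(x)|).
\end{align*}
\item The infimum of $R_\eps(g;\lambda)$ over all measurable $g$ equals
\begin{multline*}
\eps^2\int|\dd\gamma|^2\,\lambda\,\dd\theta\\
+\eps^4\int\Bigl\{\tfrac12|\nabla\dd\Gamma|^2-|\tau(\gamma)+\dd\gamma(\nabla\log\lambda)|^2-\tfrac23\kappa\Bigr\}\lambda\,\dd\theta+O(\eps^6).
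\end{multline*}
\item The estimator $\hat g_\eps(x)=\exp_{\Gamma(x)}(\eps^2V(\pi(x)))$, extended by $\Gamma$ off $\tube$, attains this infimum up to $O(\eps^6)$.
\end{enumerate}
\end{theorem}

Part (2) is the formula of \cite[Theorem 1.1(2)]{BL2}. Part (1) is stated there with $V(\pi(x))$ in place of $V(x)$. That version is correct on $\Theta$, and by (3) it gives the right risk, but it is false in general off $\Theta$ (Remark \ref{re:corr}). Part (1) is the corrected statement, on the same tube and with the same remainder. We do not need $\Theta$ to be oriented, or $\Lambda$ to be compact or complete.

The derivation in \cite{BL1}, the only one we know, starts from a smooth expansion $\exp_{g_o}(\eps^2g_2+O(\eps^4))$ of the Bayes estimator, whose existence is sketched. It computes the risk of this unknown map using covariant Maclaurin series, Jacobi fields and a Weitzenb\"ock identity. It then minimises in turn over the value and first derivative of $g_o$, over $g_2$, and over the hessian of $g_o$. Here no unknown map is expanded: Lemma \ref{le:square} replaces both the existence theory and these minimisations. We retain from \cite{BL1} a Gaussian Taylor expansion, now needed only for $\Gamma$, and one integration by parts.

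The other ingredients also have precedents. Lemma \ref{le:laplace} is Lindley's form of Laplace's method \cite{Lindley}; see \cite{CLY,LY} for Laplace expansions in a tube. Averaging the logarithm to find a centre of mass is classical \cite{Karcher}, and Pennec \cite[Theorem 5]{Pennec} expands the error for measures of small support. Closest to Lemma \ref{le:square} is the work of Jaffe, Santoro and Sen \cite[Theorem 3.8]{JSS}. For the identity map and intrinsic noise of size $\eps$, they use a fixed-point equation to show that exponentiating the posterior mean of the logarithm gives the Bayes risk up to $O(\eps^5)$. None of these results is assumed below.

\subsection{Results: group orbits}

Section \ref{sec:orbits} treats the identity map of an orbit with a linear prior. Theorem \ref{thm:orbit} is the corrected form of \cite[Theorem 2.3]{BL2}. Besides the change to the estimator just described, the term $\frac13\scal$ in the risk becomes $|B|^2-\frac23\scal$, where $B$ is the second fundamental form, and a constant factor is restored in the term due to the prior.

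\section{Estimation of a smooth map}\label{sec:general}

Throughout, constants are uniform in $x\in\tube$, in points of $\Theta$ and in small $\eps$; this uniformity comes from compactness. Fix $\delta>0$ so small that, for each $q\in\gamma(\Theta)$, the $2\delta$-ball about $q$ is a normal ball and $\dist^2$ is smooth on pairs of its points. On this ball $\log_q$ is the inverse of $\exp_q$.

\subsection{The posterior mean}

Let $x=p+n\in\tube$ with $p=\pi(x)$. The posterior density is proportional to $\lambda e^{-h/\eps^2}$, and $h=\frac12|\theta-p|^2-\ip n{\theta-p}$. Since $p$ is also the point of $\Theta$ nearest to $p+(r_1/r)n$, we have $(r_1/r)\ip n{\theta-p}\le\frac12|\theta-p|^2$, whence
\begin{equation}\label{eq:coercive}
h(\theta)\ge\tfrac12(1-r/r_1)\,|\theta-p|^2 .
\end{equation}
So $(h_{ij})$ is positive definite. Formula \eqref{eq:V} does not depend on the basis, so $V$ is smooth on $\tube$.

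If $n=0$, then $h(\exp_pu)=\frac12|u|^2+O(|u|^4)$, because $\exp_pu=p+u+\frac12B(u,u)+O(|u|^3)$ and $B(u,u)\perp u$. Thus $Q=I$ and $b=0$ on $\Theta$, and
\begin{equation}\label{eq:V0}
V(p)=\tfrac12\tau(\gamma)+\dd\gamma(\nabla\log\lambda),\qquad V(p+n)=V(p)+O(|n|).
\end{equation}

\begin{lemma}\label{le:laplace}
Let $f$ be bounded and measurable on $\Theta$ and smooth on a ball of fixed radius about $p$, with all bounds uniform in $x$. Then, in normal coordinates at $p$,
\[
\E_xf=f(p)+\eps^2\Bigl[\tfrac12Q_{ij}f_{ij}+\dd f\bigl(Q(\nabla\log\lambda+b)\bigr)\Bigr]_p+O(\eps^4).
\]
\end{lemma}

\begin{proof}
We may assume $f(p)=0$. Let $\chi$ be a smooth cutoff supported in a small coordinate ball and equal to $1$ near $p$, and let $J(u)=1+O(|u|^2)$ be the volume density. By \eqref{eq:coercive}, inserting $\chi$ causes an exponentially small error. Up to that error, the substitution $u=\eps v$ gives $\E_xf=I_f(\eps)/I_1(\eps)$, where
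\[
I_f(\eps)=\int(\chi f\lambda J)(\eps v)\,e^{-h(\eps v)/\eps^2}\,\dd v .
\]
The function $h(\eps v)/\eps^2=\int_0^1(1-t)\,h_{ij}(t\eps v)v_iv_j\,\dd t$ is smooth through $\eps=0$. By \eqref{eq:coercive}, each $\eps$-derivative of the integrand of $I_f$ is bounded by a polynomial in $|v|$ times $e^{-c|v|^2}$, with $c>0$. Hence $I_f$ is smooth in $\eps$ with uniformly bounded derivatives, and $v\mapsto-v$ shows that it is even. As $I_f(0)=0$ and $I_1(0)$ is bounded below, $I_f/I_1=c_2\eps^2+O(\eps^4)$.

Expanding the integrand in $\eps$ shows that $c_2$ is the mean of
\[
\tfrac12f_{ij}v_iv_j+f_iv_i\bigl((\log\lambda)_jv_j-\tfrac16h_{jkl}v_jv_kv_l\bigr)
\]
for $v\sim\mathcal N(0,Q)$. Here $v_iv_j$ has mean $Q_{ij}$, and $h_{jkl}v_iv_jv_kv_l$ has mean $3Q_{ij}h_{jkl}Q_{kl}$. This gives the formula.
\end{proof}

Put $q=\Gamma(x)$ and $D=\dist(q,\gamma(\theta))$. Let $w=\log_q\gamma(\theta)$ if $D\le\delta$, and $w=0$ otherwise. Christoffel symbols vanish at the centre of normal coordinates, so at $p$ we have $w=0$, $w_i=\dd\gamma(e_i)$ and $w_{ij}=\nabla\dd\gamma(e_i,e_j)$. Lemma \ref{le:laplace}, applied to $w$, $D^2$ and $D^4$, gives
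\begin{equation}\label{eq:moments}
m:=\E_xw=\eps^2V(x)+O(\eps^4),\qquad\E_xD^2=O(\eps^2),\qquad\E_xD^4=O(\eps^4).
\end{equation}

\subsection{Completing the square}

\begin{lemma}\label{le:square}
For small $\eps$ the function $F_x$ attains its minimum, and every minimiser has the form $\exp_q(m+O(\eps^4))$. For $z\in T_q\Lambda$ with $z=O(\eps^2)$,
\begin{equation}\label{eq:square}
F_x(\exp_qz)=F_x(q)-|m|^2+|z-m|^2+O(\eps^6).
\end{equation}
\end{lemma}

\begin{proof}
For $|z|\le\delta$ put
\[
k(z)=\dist(\exp_qz,\gamma(\theta))^2-D^2+2\ip zw-|z|^2,\qquad K(z)=\E_xk(z).
\]
Then $K(0)=0$ and, exactly,
\begin{equation}\label{eq:exact}
F_x(\exp_qz)=F_x(q)-|m|^2+|z-m|^2+K(z).
\end{equation}
We claim that
\begin{equation}\label{eq:lip}
|K(z)-K(z')|\le C(\rho\,\eps^2+\eps^4)\,|z-z'|\qquad\text{if }|z|,|z'|\le\rho\le\delta .
\end{equation}
If $D\le\delta$, then $k$ equals the smooth symmetric function
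\[
\phi(z,w)=\dist(\exp_qz,\exp_qw)^2-|z-w|^2 .
\]
Clearly $\phi(z,0)=0$. The gradient of $\dist(\exp_qz,\cdot)^2$ at $q$ is $-2z$, so $\partial_w\phi(z,0)=0$, and by symmetry $\partial_z\phi(0,w)=0$. Thus $\partial_z\phi$ vanishes on $z=0$, and it vanishes together with its $w$-derivative on $w=0$. Taylor's theorem gives $|\partial_z\phi|\le C|z||w|^2\le C\rho D^2$. If $D>\delta$, then $k$ is Lipschitz in $z$ with a constant $C\le C\delta^{-4}D^4$, since $D$ is bounded. Taking expectations and using \eqref{eq:moments} proves \eqref{eq:lip}. With $z'=0$ we obtain \eqref{eq:square}.

If $F_x(y)\le F_x(q)$, then the triangle inequality in $L^2$ gives $\dist(y,q)\le2F_x(q)^{1/2}=O(\eps)$. So $F_x$ attains its minimum, and does so only at points $\exp_qz$ with $|z|\le\delta$. Compare such a $z$ with $m$ in \eqref{eq:exact}, and apply \eqref{eq:lip} with $\rho=\max(|z|,|m|)\le|z-m|+O(\eps^2)$:
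\[
|z-m|^2\le K(m)-K(z)\le C\bigl(\eps^2|z-m|+\eps^4\bigr)|z-m| .
\]
Once $C\eps^2\le\frac12$, this gives $|z-m|\le2C\eps^4$.
\end{proof}

\subsection{The risk of the projection estimator}

Let $\psi$ be a bounded measurable function on $\R^N$ that is smooth on a ball of fixed radius about $p\in\Theta$. Taylor's theorem and the moments of $\xi$ give
\begin{equation}\label{eq:heat}
\E\,\psi(p+\eps\xi)=\psi(p)+\tfrac12\eps^2\Delta\psi(p)+\tfrac18\eps^4\Delta^2\psi(p)+O(\eps^6).
\end{equation}

\begin{lemma}\label{le:plug}
Write $\tau=\tau(\gamma)$. For $p\in\Theta$, the mean of $\dist(\Gamma(p+\eps\xi),\gamma(p))^2$ is
\[
\eps^2|\dd\gamma|^2+\eps^4\Bigl\{\tfrac12|\nabla\dd\Gamma|^2+\tfrac14|\tau|^2+\ip{\dd\gamma}{\nabla\tau}-\tfrac23\kappa\Bigr\}+O(\eps^6).
\]
\end{lemma}

\begin{proof}
The map $\Gamma$ is constant on normal segments. So on $\Theta$, for $\nu$ normal and $u$ tangent,
\begin{equation}\label{eq:blocks}
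\dd\Gamma(\nu)=0,\qquad\nabla\dd\Gamma(\nu,\nu)=0,\qquad\nabla\dd\Gamma(u,u)=\nabla\dd\gamma(u,u),
\end{equation}
the last by the chain rule and $\dd\Gamma(B(u,u))=0$. In particular $\tau(\Gamma)=\tau$ on $\Theta$.

Near $p$ put $f=\log_{\gamma(p)}\circ\,\Gamma$, and let subscripts now denote derivatives in $\R^N$. The loss is $\psi=|f|^2$. As $f(p)=0$, the Leibniz rule gives at $p$
\[
\tfrac12\Delta\psi=\ip{f_i}{f_i},\qquad
\tfrac18\Delta^2\psi=\tfrac12\ip{f_{ij}}{f_{ij}}+\tfrac14|\Delta f|^2+\ip{f_i}{\Delta f_i}.
\]
At $p$ the first and second derivatives of $f$ are $\dd\Gamma$ and $\nabla\dd\Gamma$, which identifies every term but the last.

The Christoffel symbols of $\Lambda$ in normal coordinates $y$ have the standard expansion $\mathrm{Ch}_y(a,a)=\frac23\Rm(y,a)a+O(|y|^2|a|^2)$. Differentiating $\tau(\Gamma)=\Delta f+\mathrm{Ch}_f(f_j,f_j)$ at $p$ therefore gives
\[
\nabla_i\tau(\Gamma)=\Delta f_i+\tfrac23\Rm(f_i,f_j)f_j .
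\]
Pair this with $f_i$. By \eqref{eq:blocks} only directions tangent to $\Theta$ contribute, so $\ip{f_i}{\Delta f_i}=\ip{\dd\gamma}{\nabla\tau}-\frac23\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (1) is Lemma \ref{le:square} together with \eqref{eq:V0} and \eqref{eq:moments}.

By the same three statements, for $x\in\tube$,
\begin{align*}
\min F_x&=F_x(\Gamma(x))-\eps^4|V(x)|^2+O(\eps^6),\\
F_x(\hat g_\eps(x))&=\min F_x+O\bigl(\eps^4|x-\pi(x)|^2+\eps^6\bigr).
\end{align*}
Average over $X$, using $|X-\pi(X)|\le\eps|\xi|$ and applying \eqref{eq:heat} to $|V|^2$, extended by zero. The event $X\notin\tube$ is negligible: its probability is exponentially small, all losses are nonnegative, and that of $\Gamma$ is bounded. It follows that
\begin{equation}\label{eq:gain}
R_\eps(\Gamma;\lambda)-\eps^4\int|\tfrac12\tau+a|^2\,\lambda\,\dd\theta,\qquad a=\dd\gamma(\nabla\log\lambda),
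\end{equation}
is, up to $O(\eps^6)$, both a lower bound for every $R_\eps(g;\lambda)$ and the value of $R_\eps(\hat g_\eps;\lambda)$. This proves (3).

The divergence theorem for the one-form $\lambda\ip{\dd\gamma(\cdot)}\tau$ reads
\[
\int\ip{\dd\gamma}{\nabla\tau}\,\lambda\,\dd\theta=-\int\ip{\tau+a}\tau\,\lambda\,\dd\theta .
\]
Insert Lemma \ref{le:plug} into \eqref{eq:gain}. Part (2) now follows from
\[
\tfrac14|\tau|^2-\ip{\tau+a}\tau-|\tfrac12\tau+a|^2=-|\tau+a|^2 .\qedhere
\]
\end{proof}

\section{Estimation on group orbits}\label{sec:orbits}

Let $G$ be a compact group of linear isometries of $\R^N$, with Lie algebra $\g$ and Haar probability measure $\dd g$. Let $\Theta$ be an orbit of $G$, connected so that its distance is finite. Take $\Lambda=\Theta$ and $\gamma=\mathrm{id}$, so that $\Gamma=\pi$. The functions $|B|^2$ and $\scal$ are constant on $\Theta$, and the inclusion $\iota:\Theta\to\R^N$ has tension field $\tau(\iota)=\operatorname{Tr}B$. Let $\g_p^\perp$ be the orthogonal complement, for the trace form, of the Lie algebra of the stabiliser of $p$. Then $\eta\mapsto\eta\cdot p$ is an isomorphism $\g_p^\perp\to T_p\Theta$.

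\subsection{Derivatives of the projection map}

\begin{lemma}\label{le:pi}
For $x=p+n\in\tube$ one has $\dd_x\pi=Q\,\dd_p\pi$. On $\Theta$ one has $\frac12|\nabla\dd\pi|^2=|B|^2$.
\end{lemma}

\begin{proof}
Define the shape operator by $\ip{A_nu}{u'}=\ip n{B(u,u')}$. From $h=\frac12|\theta-p|^2-\ip n{\theta-p}$ we get $Q=(I-A_n)^{-1}$. Differentiate $\ip{x-\pi(x)}{Z(\pi(x))}=0$, where $Z$ is any tangent vector field. This shows that $(I-A_n)\,\dd_x\pi$ is the orthogonal projection onto $T_p\Theta$, which proves the first claim.

Now put $n=t\nu$ and differentiate at $t=0$ to get $\nabla\dd\pi(\nu,u)=A_\nu u$ for tangent $u$. So each of the two mixed blocks of $\nabla\dd\pi$ has squared norm $|B|^2$. The other blocks vanish by \eqref{eq:blocks}.
\end{proof}

\subsection{Linear priors}

Let $v\in\R^N$ and $\alpha>0$, and suppose that $\lambda_v(\theta)=\alpha\ip v\theta+\beta$ is a positive probability density on $\Theta$. Following \cite{BL2}, put
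\[
\tilde v_p=\int_G\log\lambda_{g\cdot v}(p)\;g\cdot v\;\dd g .
\]

\begin{theorem}\label{thm:orbit}
Let $x\in\tube$, $p=\pi(x)$ and $s=\alpha\eps^2/\lambda_v(p)$. Let $\zeta\in\g_p^\perp$ be determined by $\zeta\cdot p=\dd_x\pi\bigl(v+\alpha^{-1}\lambda_v(p)\,b\bigr)$; for $x\in\Theta$ this reads $\zeta\cdot p=\dd_p\pi(v)$. Then, with $\exp$ the exponential map of $G$,
\begin{align*}
\tilde g_\eps(x)&=\exp\bigl(s\zeta+O(\eps^4)\bigr)\cdot p,\\
\inf_gR_\eps(g;\lambda_v)&=\eps^2\dim\Theta+\eps^4\Bigl(|B|^2-\tfrac23\scal+\alpha\ip{\tilde v_p}{\tau(\iota)_p}\Bigr)+O(\eps^6).
\end{align*}
Moreover, the estimator $\pi$ is minimax up to $O(\eps^6)$.
\end{theorem}

\begin{proof}
Here $\nabla\dd\gamma=0$ and $\nabla\lambda_v=\alpha\,\dd_p\pi(v)$, so Lemma \ref{le:pi} gives $\eps^2V(x)=s\zeta\cdot p$. The maps $\eta\mapsto\exp(\eta)\cdot p$ and $\eta\mapsto\exp_p(\eta\cdot p)$ are local diffeomorphisms from $\g_p^\perp$ to $\Theta$ with the same value and derivative at $0$. Their transition map is therefore $\eta+O(|\eta|^2)$, and the first formula follows from Theorem \ref{thm:main}(1).

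Since $\kappa=\scal$, Theorem \ref{thm:main}(2) and Lemma \ref{le:pi} give the second formula once the term due to the prior is identified. On $\Theta$ we have $\Delta\lambda_v=\alpha\ip v{\tau(\iota)}$. Integrating by parts and substituting $\theta=g^{-1}\cdot p$,
\[
-\int|\nabla\log\lambda_v|^2\,\lambda_v\,\dd\theta=\alpha\int\log\lambda_v\,\ip v{\tau(\iota)}\,\dd\theta=\alpha\ip{\tilde v_p}{\tau(\iota)_p},
\]
because $\lambda_v(g^{-1}\cdot p)=\lambda_{g\cdot v}(p)$ and $\tau(\iota)$ is equivariant.

Finally, by Lemma \ref{le:plug} the risk of $\pi$ at every state equals the Bayes risk for $v=0$, up to $O(\eps^6)$. A Bayes risk is a lower bound for the minimax risk, so the last claim follows.
\end{proof}

\begin{remark}\label{re:corr}
Theorems \ref{thm:main} and \ref{thm:orbit} differ from the formulas of \cite{BL2} in three places. Each change is forced, as one can see without using the proofs above.

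(i) On an orbit $|\theta|$ is constant, so the posterior depends on $x$ and $\eps$ only through $x/\eps^2$. The minimisers for $(\rho p,\eps)$ are thus the minimisers for $(p,\eps/\sqrt\rho)$, while $\pi(\rho p)=p$. If the displacement at $p$ is $\eps^2\nabla\log\lambda+O(\eps^4)$, then at $\rho p$ it is $\rho^{-1}\eps^2\nabla\log\lambda+O(\eps^4)$. So for a nonconstant prior the coefficient of $\eps^2$ cannot depend on $\pi(x)$ alone, as it does in \cite[Theorems 1.1(1) and 2.3]{BL2}.

(ii) The curvature term in \cite[Theorem 2.3]{BL2} is $\frac13\scal$. For the unit circle with the flat prior this predicts the risk $\eps^2+O(\eps^6)$. There the posterior density decreases with the distance from $x/|x|$, which is therefore the Bayes estimator. Its angular error at the state $(1,0)$ is
\[
\eps\xi_2-\eps^2\xi_1\xi_2+\eps^3(\xi_1^2\xi_2-\tfrac13\xi_2^3)+\cdots,
\]
with mean square $\eps^2+\eps^4+O(\eps^6)$. This agrees with $|B|^2-\frac23\scal=1$.

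(iii) The factor $\alpha$ before $\ip{\tilde v_p}{\tau(\iota)_p}$ is absent in \cite{BL2}. It is needed because replacing $(\alpha,v)$ by $(\alpha/t,tv)$ preserves the prior and multiplies $\tilde v_p$ by $t$.
\end{remark}

\subsubsection{An example: the sphere $S^2$}

Take $|v|=1$, $\beta=1$ and $0<\alpha<1$. Here $p=x/|x|$, $Q=|x|^{-1}I$ and $b=0$. Also $|B|^2=\scal=2$, so in this example, which is the one worked out in \cite{BL2}, the two curvature terms coincide. Since $t=\ip v\theta$ is uniform on $[-1,1]$ under $\dd\theta$, the term due to the prior is $-\frac{\alpha^2}2\int_{-1}^1\frac{1-t^2}{1+\alpha t}\,\dd t$. Hence
\begin{align*}
\tilde g_\eps(x)&=\exp_p\Bigl(\frac{\alpha\eps^2}{|x|}\,\frac{v-\ip vp\,p}{1+\alpha\ip vp}+O(\eps^4)\Bigr),\\
\inf_gR_\eps(g;\lambda_v)&=2\eps^2+\eps^4\Bigl(\frac{1-\alpha^2}{2\alpha}\log\frac{1+\alpha}{1-\alpha}-\frac13\Bigr)+O(\eps^6).
\end{align*}

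\end{document}
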